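# The Limits of Tracking a Drifting Discrete Memoryless Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—The transition probabilities of an unknown discrete memoryless channel change by at most $\Delta$ per use, along a path fixed in advance. For fixed finite alphabets, with noiseless output feedback and shared randomness, we determine up to constant factors how far the best long-run rate falls below the average capacity as $\Delta\to0$. If the path stays in a small enough neighborhood of a channel with no unreachable output, the worst-case loss is $\Theta(\Delta^{1/3})$, $\Theta(\Delta^{1/2})$ or $\Theta(\Delta^{2/3})$. A rank and support test on that channel decides which. If the path may visit all channels, the loss is $\Theta(\Delta^{1/3})$ for three or more inputs and $\Theta(\Delta^{1/2})$ for two. One sequence of codes attains all of these orders. It is told neither the neighborhood nor $\Delta$, and it reserves no pilot symbols.

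---

Knowledge gained by probing a channel goes stale when the channel moves. Tope and Morris [1] bounded the number of probes needed to certify a rate over a fixed, unknown discrete memoryless channel (DMC). They named the speed at which a drifting channel can be followed as a goal beyond their analysis. This paper determines the order of that speed.

The alphabets $\mathcal X$ and $\mathcal Y$ have fixed sizes $m,k\ge2$. A channel $W$ has rows $W_x=W(\cdot|x)$, and an input probability mass function (pmf) $u$ gives the output pmf $uW$. Mutual information $I(u,W)$, capacity $C(W)$ and divergence $D$ are in nats. An input pmf is *optimal* if it attains $C(W)$. An output is *reachable* if some row gives it positive probability. The norm $\|\cdot\|$ is the largest absolute entry.

Alice sends to Bob over $N$ uses, and use $t$ is governed by $W_t$. The path $W_1,\dots,W_N$ is fixed in advance and unknown to both. It is *$\Delta$-drifting in $\mathcal W$* if every $W_t$ lies in $\mathcal W$ and $\|W_{t+1}-W_t\|\le\Delta$.

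Alice holds an infinite string $M$ of independent fair bits, and the two share independent randomness $\omega$. Her input $X_t$ is a function of $(M,\omega,Y^{t-1})$. At the end, Bob computes a finite bit string from $(\omega,Y^N)$. If it is a prefix of $M$, let $B$ be its length times $\ln2$. Otherwise an error has occurred and $B\triangleq0$.

Terminals that know the path can approach the rate $\frac1N\sum_tC(W_t)$. The price of having to track the path is therefore
$$
\Lambda(\mathcal W,\Delta)\triangleq\limsup_{N\to\infty}\ \inf_{\text{codes}}\ \sup_{\text{paths}}\ \frac1N\Big(\sum_{t=1}^NC(W_t)-\mathbb EB\Big), \tag{1}
$$
where the supremum is over paths that are $\Delta$-drifting in $\mathcal W$.

Throughout, $W^\circ$ is a channel with every output reachable, and $\mathcal B_r$ is the set of channels within distance $r$ of it. Let $v^\circ$ be its capacity-achieving output pmf. Its *active* inputs form the set
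$$
A\triangleq\{x:D(W^\circ_x\|v^\circ)=C(W^\circ)\}.
$$
Define the *tracking exponent* $\kappa=\kappa(W^\circ)$ by the first of these cases that applies:

- $\kappa=1/3$ if $|A|\ge3$ and the active rows are linearly dependent.
- $\kappa=2/3$ if some optimal $p$ has $p_xW^\circ(y|x)>0$ for all $x\in A$ and $y\in\mathcal Y$.
- $\kappa=1/2$ otherwise.

Our main result is that, for every sufficiently small fixed $r>0$,
$$
\Lambda(\mathcal B_r,\Delta)=\Theta(\Delta^{\kappa})\quad\text{as }\Delta\to0. \tag{2}
$$

The three exponents have different causes. Part of what Bob receives describes the channel rather than the message, and this always costs $\Delta^{2/3}$. The cost rises to $\Delta^{1/2}$ when a forbidden transition can open, or when an unused input is about to become useful. It rises to $\Delta^{1/3}$ when an arbitrarily small change in the channel can make the optimal input jump.

Section I discusses earlier work, and Section II lists the tools that we cite. Sections III to V build the code, and Section VI proves the matching converses. Section VII collects the results, and Section VIII concludes.

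## I. PREVIOUS WORK

For a fixed unknown DMC, Tope and Morris [1], [2] gave probably approximately correct (PAC) bounds on capacity and an adaptive probing strategy. Egger et al. [3] studied capacity estimation and channel selection. Liu, Zhang and Poor [4] studied learning a decoding metric. Yavas [5] combined feedback coding with bandit selection among fixed Gaussian channels.

For arbitrarily varying channels, Shayevitz and Feder [6] and Eswaran et al. [7] adapted the rate through feedback. The closest work is by Lomnitz and Feder [8], who also adapted the input pmf, and whose communication model we use. They showed that the average capacity is unattainable when variation is unrestricted. They attained the capacity of the averaged channel over $n$ uses, with loss $n^{-1/4}$ up to logarithms. Restarting their code every $n$ uses bounds (1) by $n^{-1/4}+n\Delta$, hence by $\Delta^{1/5}$, again up to logarithms.

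Razeghi [9] recently bounded the tracking error of periodic pilots under drift. Work on Markov channels, such as [10], assumes a known law of variation. We know of no earlier matching bounds on (1).

Two of our exponents are familiar elsewhere. Besbes, Gur and Zeevi [11] obtained $1/3$ for drifting bandits, and we borrow their use of independent epochs in the converse. The exponent $2/3$ is the usual one for estimating a Lipschitz function [12]. In neither problem is there a receiver that must decode without knowing the inputs.

We also use several known devices:

- Our barrier rule adapts inverse-gap weighting and its reduction of decisions to estimation [13], [14].
- Choosing a learner's parameters with a second bandit comes from [15].
- Rateless decoding by thresholding a score appears in [16], [17]. Releasing message bits gradually goes back to tree codes and sequential decoding [18].
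- The converse uses Shtarkov's normalized maximum [19].

## II. REVIEW OF STANDARD BOUNDS

**Theorem II.1** *Optimality Conditions* (see [20], Section 4.5)

*For every input pmf $u$ and positive output pmf $v$,*
$$
I(u,W)=\sum_xu_xD(W_x\|v)-D(uW\|v). \tag{3}
$$
*The pmf $u$ is optimal if and only if $D(W_x\|uW)$ attains its maximum over $x$ wherever $u_x>0$. That maximum is then $C(W)$. All optimal inputs give the same output pmf, which is positive on reachable outputs.*

**Theorem II.2** *Binary Inputs* [21], [22]

*If $m=2$, some optimal input has both masses at least $1/e$.*

**Theorem II.3** *Exp3.P* [23]

*Fix a table of rewards in $[0,1]$ for $a$ arms and $J$ rounds, and let $\delta\in(0,1)$. The algorithm Exp3.P observes only the arms that it plays. With probability at least $1-\delta$, it falls short of the best arm's total by $O(\sqrt{aJ\ln(aJ/\delta)}+\ln(aJ/\delta))$.*

Write $H^2(p,q)\triangleq\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. We use
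$$
H^2(p,q)\le D(p\|q)\le\sum_y(p_y-q_y)^2/q_y,
$$
as well as the inequalities of Pinsker, Hoeffding, Ville and Donsker–Varadhan.

Always $|A|\ge2$. If $|A|=2$ and the active rows are dependent, they are equal. Then $C(W^\circ)=0$, so $m=2$ and $\kappa=2/3$. In every other case with $\kappa\ne1/3$, the active rows are independent and the optimal input is unique.

The letter $c$ denotes a positive constant that may change from line to line. Constants may depend on the alphabets and, in local statements, on $W^\circ$ and $r$. They never depend on $\Delta$ or $N$.

## III. A BOUND ON THE TRACKING ERROR

We need an estimator that handles rare transitions and rarely used inputs without losing logarithmic factors. We measure its error by
$$
\tau(w,s)\triangleq\frac{|w-s|^3}{s}+\frac{(w-s)^4}{s^2}.
$$
Given a channel $W$, a positive estimate $\hat W$ and an input pmf $u$, put
$$
\tau_x\triangleq\sum_y\tau\big(W(y|x),\hat W(y|x)\big),\qquad\bar\tau\triangleq\sum_xu_x\tau_x.
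$$
All three exponents will come from one bound on $\bar\tau$.

Algorithm 1 keeps a running mean $a$ and a margin $\sigma$ for each entry of the channel. The margin grows with time and shrinks with observations.

**Algorithm 1** Channel tracker with parameter $\Delta\in(0,1]$

Start with $a_{xy}=0$ and $\sigma_{xy}=1$. At each time $t$:

1. Put $s_{xy}=a_{xy}+\sigma_{xy}$ and report $\hat W_t(y|x)=s_{xy}/\sum_{y'}s_{xy'}$.
2. Observe $(X_t,Y_t)$. For $x=X_t$ and each $y$, put $\eta=\sigma_{xy}^2/(2s_{xy})$ and update
$$a_{xy}\leftarrow(1-\eta)a_{xy}+\eta\mathbb 1\{Y_t=y\},\qquad\sigma_{xy}\leftarrow(1-\eta)\sigma_{xy}.$$
3. For all $x,y$, set $\sigma_{xy}\leftarrow\min\{1,\sigma_{xy}+\Delta\}$.

**Theorem III.1** *Cubic Tracking Bound*

*The entries of $\hat W_t$ are always at least $\Delta/(2k)$. Suppose that the path is $\Delta$-drifting and that $X_t$ is drawn from a pmf $u_t$ depending arbitrarily on the past. Let $\bar\tau_t$ be the error of $(W_t,\hat W_t,u_t)$. Then*
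$$
\sum_{t=1}^n\mathbb E\bar\tau_t\le c(1+n\Delta).
$$

*Proof.* At step 1 we have $a\in[0,1]$ and $\sigma\in[\Delta,1]$, which gives the first claim. Also $\eta\le\sigma/2\le1/2$.

Fix $(x,y)$. Let $w=W_t(y|x)$, $e=w-a$ and $\zeta=|e|/\sigma$. Consider the potential
$$
\Psi\triangleq e^4/\sigma^3+K_0\sigma,
$$
where the absolute constant $K_0$ is chosen so that
$$\zeta^4+K_0-24(1+\zeta)^3\ge\tfrac12(1+\zeta)^4\quad\text{for all }\zeta\ge0.$$

Condition on the past and on $X_t=x$. Step 2 replaces $e$ by $e'=(1-\eta)e+\eta(w-\mathbb 1\{Y_t=y\})$. The last bracket has mean zero, and its absolute moments of orders two to four are at most $w$. Since $\eta\le\sigma$ and $w\le s(1+\zeta)$,
$$
\mathbb Ee'^4\le(1-\eta)^4e^4+6w\eta^2\sigma^2(1+\zeta)^2\le(1-\eta)^4e^4+3\eta\sigma^4(1+\zeta)^3.
$$
Divide by $(1-\eta)^3\sigma^3$ and use $(1-\eta)^{-3}\le8$. The expected decrease of $\Psi$ in step 2 is then at least
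$$
\eta\sigma\big[\zeta^4+K_0-24(1+\zeta)^3\big]\ge\frac{\sigma^3(1+\zeta)^4}{4s}\ge\frac{\tau(w,s)}8.
$$
The last inequality uses $|w-s|\le\sigma(1+\zeta)$ and $\sigma\le s$.

Now apply step 3 and move to $W_{t+1}$. The function $e^4/\sigma^3$ is convex and homogeneous of degree one, so it is subadditive:
$$
\frac{(|e|+\Delta)^4}{(\sigma+\Delta)^3}\le\frac{e^4}{\sigma^3}+\Delta.
$$
If the cap $\sigma=1$ applies instead, this term grows by at most $4\Delta$, because errors lie in $[-1,1]$. Either way, $\Psi$ grows by at most $(K_0+4)\Delta$. It is nonnegative and starts at no more than $1+K_0$. Hence
$$
\mathbb E\sum_{t\le n}\mathbb 1\{X_t=x\}\,\tau(w,s)\le c(1+n\Delta).
$$

It remains to normalize. Let $Z=\sum_ys_{xy}$ and $\tau'=\sum_y\tau(W_t(y|x),s_{xy})$. Since $s\le2$, we have $|Z-1|^3+|Z-1|^4\le c\tau'$. Each normalized entry $\hat w=s/Z$ satisfies
$$|w-\hat w|\le|w-s|+\hat w|Z-1|,\qquad1/\hat w\le2k/s.$$
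Thus $\tau_x\le c\tau'$, and summing over $x$ finishes the proof. □

## IV. A BOUND ON THE LOSS PER CHANNEL USE

Given a positive estimate $\hat W$, we choose $u$ by one of two rules.

- The *barrier rule*, with $\gamma\in(0,1]$, maximizes $I(u,\hat W)+\gamma\sum_x\ln u_x$.
- The *floor rule*, with nonempty $F\subseteq\mathcal X$ and $0<\beta\le1/|F|$, maximizes $I(u,\hat W)$ subject to $u_x\ge\beta$ on $F$ and $u_x=0$ elsewhere.

Put $v=u\hat W$. The *score* of a pair $(x,y)$ and the *loss* on the true channel $W$ are
$$
\ell(x,y)\triangleq\ln\frac{\hat W(y|x)}{v_y},\qquad L\triangleq C(W)-\sum_{x,y}u_xW(y|x)\ell(x,y).
$$
Section V turns accumulated score into delivered information. Here we bound $L$ in terms of $\bar\tau$.

**Lemma IV.1** *Quadratic Growth*

*Suppose that the active rows of $W^\circ$ are independent, and let $p^\circ$ be its optimal input. There are $r_0,c_0>0$ such that every optimal input $p$ of every $W\in\mathcal B_{r_0}$ is supported on $A$ and satisfies*
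$$
C(W)-I(u,W)\ge c_0\sum_x(u_x-p_x)^2\quad\text{for all }u.
$$
*Moreover, $p\to p^\circ$ as $W\to W^\circ$.*

*Proof.* Convergence follows from compactness, continuity of $I$ and uniqueness of $p^\circ$. Hence $pW\to v^\circ>0$. For small $r_0$, each $x\notin A$ therefore has $C(W)-D(W_x\|pW)\ge g$ for a fixed $g>0$, and so $p_x=0$. By (3) and Pinsker's inequality,
$$
C(W)-I(u,W)\ge g\,u(A^c)+\tfrac12\|(u-p)W\|_1^2.
$$
The rows in $A$ stay uniformly independent near $W^\circ$, so
$$\textstyle\sum_{x\in A}|u_x-p_x|\le c\big(\|(u-p)W\|_1+u(A^c)\big).$$
The two bounds give the claim. □

**Theorem IV.2** *One-Step Loss*

*For a sufficiently small $r_0>0$, the following hold for every positive $\hat W$. The constants do not depend on $W$, $\hat W$ or $\gamma$.*

*(a) For any $W$, the barrier rule gives $L\le c(\gamma+\bar\tau/\gamma^2)$.*

*(b) If the active rows of $W^\circ$ are independent and $W\in\mathcal B_{r_0}$, it gives $L\le c(\gamma+\bar\tau/\gamma)$.*

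*(c) If $m=2$, then for any $W$ the floor rule with $F=\mathcal X$ and $\beta=1/4$ gives $L\le c\,\bar\tau^{1/2}$.*

*(d) If $\kappa=2/3$, there is a power of two $\beta$ for which the floor rule with $F=A$ gives $L\le c(\bar\tau^{2/3}+\bar\tau)$ for all $W\in\mathcal B_{r_0}$.*

*Proof.* Let $p$ be optimal for $W$. Define $b_x=|p_x-u_x|$, $d_x=D(\hat W_x\|v)$ and
$$
\varepsilon_x=\sum_y\big(W(y|x)-\hat W(y|x)\big)\ell(x,y),\qquad\chi_x=\sum_y\frac{(W(y|x)-\hat W(y|x))^2}{\hat W(y|x)}.
$$
Then $D(W_x\|\hat W_x)\le\chi_x\le\sqrt{k\tau_x}$. Also $D(W_x\|v)=D(W_x\|\hat W_x)+d_x+\varepsilon_x$. Applying (3) to $p$ gives
$$
L\le\sum_xp_x\chi_x+\sum_x(p_x-u_x)(d_x+\varepsilon_x)-D(pW\|v). \tag{4}
$$
Applying (3) to $u$ gives
$$L=C(W)-I(u,W)+\sum_xu_xD(W_x\|\hat W_x)-D(uW\|u\hat W).$$
By joint convexity of $D$, it follows that
$$
C(W)-I(u,W)\le L\le\ln m+\sqrt{k\bar\tau}. \tag{5}
$$
Each entry satisfies $|W(y|x)-\hat W(y|x)|\le(\hat W(y|x)\tau_x)^{1/3}$. With $v_{\min}=\min_yv_y$, we also have $\ln\hat W(y|x)\le\ell(x,y)\le-\ln\max\{u_x,v_{\min}\}$. Therefore
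$$
|\varepsilon_x|\le c\,\tau_x^{1/3}\big(1-\ln\max\{u_x,v_{\min}\}\big). \tag{6}
$$

*The barrier rule.* The first-order condition is
$$d_x+\gamma/u_x=I(u,\hat W)+m\gamma\le2m.$$
It gives $d_x\le2m$, $u_x\ge\gamma/(2m)$ and $\sum_x(p_x-u_x)d_x=m\gamma-\gamma\sum_xp_x/u_x$. We split the negative term into two halves. For one half we use
$$p_x\Big(\chi_x-\frac{\gamma}{2u_x}\Big)\le\frac{u_x\chi_x^2}{2\gamma}\le\frac{ku_x\tau_x}{2\gamma}.$$
For the other we use $p_x/u_x\ge b_x/u_x-1$. Then (4) becomes
$$
L\le c\Big(\gamma+\frac{\bar\tau}\gamma\Big)+\sum_xb_x\Big(|\varepsilon_x|-\frac\gamma{2u_x}\Big). \tag{7}
$$

(a) A summand in (7) is at most $4u_x^2|\varepsilon_x|^3/\gamma^2$. The function $u(1-\ln u)^3$ is bounded on $(0,1]$, so (6) bounds this by $cu_x\tau_x/\gamma^2$.

(b) Choose $r_0$ and $w_0>0$ so that every column of every $W\in\mathcal B_{r_0}$ has an entry of at least $w_0$. Put $c_1=w_0^3/(16m)$. If $\bar\tau\ge c_1\gamma$, the upper bound in (5) proves the claim.

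Otherwise $\tau_x\le2m\bar\tau/\gamma\le(w_0/2)^3$ for all $x$. Every column of $\hat W$ then has an entry of at least $w_0/2$. Since
$$2m\ge d_x\ge\hat W(y|x)\ln(1/v_y)-\ln k,$$
$v_{\min}$ is bounded below by a positive constant. Thus (6) gives $|\varepsilon_x|^3\le c\tau_x$.

By (5) and Lemma IV.1, $L\le2L-c_0\sum_xb_x^2$. Insert (7) on the right. The arithmetic–geometric mean inequality gives
$$
2b_x|\varepsilon_x|-\frac{\gamma b_x}{u_x}-c_0b_x^2\le\frac{u_x|\varepsilon_x|^3}{c_0\gamma},
$$
and (b) follows.

*The floor rule.* If $p$ is feasible for the rule, first-order optimality gives $\sum_x(p_x-u_x)d_x\le0$. By Cauchy–Schwarz,
$$
\varepsilon_x^2\le\chi_x\sum_y\hat W(y|x)\ell(x,y)^2. \tag{8}
$$

(c) By Theorem II.2 we may take $p$ feasible. Label the inputs $0,1$ and put $b=b_0=b_1$. Define
$$h=\sum_y\frac{(\hat W(y|0)-\hat W(y|1))^2}{\hat W(y|0)+\hat W(y|1)}.$$
Since $z\ln^2z\le(z-1)^2$ and $v\ge(\hat W_0+\hat W_1)/4$, (8) gives $\varepsilon_x^2\le4h\chi_x$. The triangle inequality for $H$ gives
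$$
\frac{b^2h}4\le H^2(p\hat W,v)\le2D(pW\|v)+2\sum_x\chi_x.
$$
Substituting in (4),
$$
L\le2\sum_x\chi_x+2b\sqrt h\sum_x\sqrt{\chi_x}-\frac{b^2h}8\le18\sum_x\chi_x. \tag{9}
$$
Finally, $\chi_x\le\sqrt{k\tau_x}\le\sqrt{4k\bar\tau}$.

(d) We first show that $L\le c\sum_{x\in A}\chi_x$. For $m=2$ this is (9). Otherwise the active rows are independent. Take $\beta\le\frac12\min_{x\in A}p^\circ_x$, so that $p$ is feasible when $r_0$ is small. On $A$ we have $\ln\hat W\le\ell\le\ln(1/\beta)$, so (8) gives $\varepsilon_x^2\le c\chi_x$. Hence
$$
L\le2L-c_0\sum_xb_x^2\le\sum_{x\in A}\big(2\chi_x+2b_x|\varepsilon_x|-c_0b_x^2\big)\le c\sum_{x\in A}\chi_x.
$$

For small $r_0$, every entry $w$ of $W$ in a row from $A$ is at least some fixed $w_1>0$. If its estimate satisfies $\hat w\ge w_1/2$, then $(w-\hat w)^2/\hat w\le c\,\tau(w,\hat w)^{2/3}$. If not, then $|w-\hat w|\ge w_1/2$ and the same quantity is at most $c\,\tau(w,\hat w)$. Since $\tau_x\le\bar\tau/\beta$ on $A$, (d) follows. □

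## V. A PAC BOUND ON THE DELIVERED RATE

Algorithm 1 needs the inputs, which Bob does not know. We deal with this by giving each candidate message its own tracker.

A *probing rule* maps past input-output pairs and a random seed to a pmf $u_t$ and a score $\ell_t$ such that
$$
\sum_xu_t(x)e^{\ell_t(x,y)}=1\ \text{ for all }y,\qquad|\ell_t|\le\Gamma\triangleq\ln(2kN).
$$
When the rule is run with $X_t\sim u_t$, its total score is $S_N=\sum_{t\le N}\ell_t(X_t,Y_t)$.

Put $K=\lceil\sqrt N\rceil$ and $z^*=2^Ke^\Gamma KN^2$. The shared randomness consists of the seed and independent uniform variables $\xi_{t,i}\in[0,1)$, for $t\le N$ and $0\le i\le K$. The code repeats Algorithm 2 until time $N$.

**Algorithm 2** Sending a packet $\mathbf b^*$ of $K$ bits

1. Give each $\mathbf b\in\{0,1\}^K$ a copy of the rule, started from the history of the earlier packets. Set $Z(\mathbf b)=1$.
2. Call bit $i$ of $\mathbf b$ *released* once $Z(\mathbf b)$ has reached $2^i$.
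3. At time $t$, let $X_t(\mathbf b)$ be the quantile of that copy's input pmf at
$$U_t(\mathbf b)=\Big(\xi_{t,0}+\sum_{i\text{ released}}b_i\xi_{t,i}\Big)\bmod1.$$
4. Alice sends $X_t(\mathbf b^*)$. Each copy is fed $(X_t(\mathbf b),Y_t)$, and $Z(\mathbf b)$ is multiplied by the exponential of its score.
5. Alice ends the packet when $Z(\mathbf b^*)\ge z^*$. Bob ends it when some $Z(\mathbf b)\ge z^*$, and accepts that $\mathbf b$ together with its history.

**Theorem V.1** *Scores Become Bits*

*On every path, the input-output pairs of this code have the same law as under the probing rule. With probability at least $1-2/N$, there is no error and*
$$B\ge S_N-c\sqrt N\ln^2N.$$
*The code can be run with a number of steps of the rule that is polynomial in $N$.*

*Proof.* The first claim holds because $U_t(\mathbf b^*)$ is uniform given the past.

Consider one of Alice's packets, with all copies started from her history. Suppose that $\mathbf b$ first differs from $\mathbf b^*$ at position $i$. Their copies coincide until bit $i$ is released, and at that moment $Z<2^ie^\Gamma$.

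Afterward, the coefficient of $\xi_{t,i}$ in $U_t(\mathbf b)-U_t(\mathbf b^*)$ is $\pm1$. The two variables are then independent and uniform given the past. So $X_t(\mathbf b)$ has its copy's pmf and is conditionally independent of $Y_t$. It follows that $Z(\mathbf b)$ is a nonnegative martingale for the rest of the packet. By Ville's inequality,
$$
\mathbb P\{Z(\mathbf b)\text{ reaches }z\text{ during the packet}\}\le2^ie^\Gamma/z. \tag{10}
$$
There are $2^{K-i}$ such candidates for each $i$. Some wrong candidate therefore reaches $z^*$ with probability at most $N^{-2}$.

A copy depends only on its released bits, so Bob needs one copy per released prefix. By (10), the expected number of wrong prefixes of length $j$ that are ever released is at most $\sum_{i\le j}2^{j-i}2^ie^\Gamma2^{-j}=je^\Gamma$. The expected number of all released prefixes is thus at most $(K+1)^2e^\Gamma$. Let Bob give up if the count exceeds $N^2$ times this bound. That has probability at most $N^{-2}$.

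There are at most $N$ packets. With probability at least $1-2/N$, neither event occurs in any of them, and by induction Bob stays in step with Alice. If $j$ packets are completed, then $B=jK\ln2$ and $S_N\le(j+1)(\ln z^*+\Gamma)$. Since $\ln z^*+\Gamma=K\ln2+O(\ln N)$ and $S_N\le N\Gamma$, the bound follows. □

**Theorem V.2** *One Code for All Cases*

*There is a sequence of codes, depending only on the alphabets and $N$, with error probability at most $2/N$ on every path and the following property. Let $(\mathcal W,\kappa')$ be one of:*

- *all channels, with $\kappa'=1/3$;*
- *all channels when $m=2$, with $\kappa'=1/2$;*
- *$\mathcal B_{r_0}$, with $\kappa'=\kappa(W^\circ)$.*

*Fix $\Delta\in(0,1]$. For all large $N$ and every path that is $\Delta$-drifting in $\mathcal W$, with probability at least $1-4/N$,*
$$
B\ge\sum_{t=1}^NC(W_t)-cN\Delta^{\kappa'}-cN^{3/4}\ln^3N.
$$

*Proof.* A *base rule* is Algorithm 1 followed by a barrier or floor rule, with the score of Section IV. Restrict its numerical parameters to powers of two in $[1/N,1]$. There are $O(\ln^2N)$ base rules. Each is a probing rule, because its estimates are at least $1/(2kN)$.

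Divide time into frames of length $n=\lceil\sqrt N\rceil$, and use score zero on the remainder. In each frame, let Exp3.P choose a base rule and start it afresh. The reward is the frame's score, rescaled to $[0,1]$. Apply Theorem V.1 to this combined probing rule.

Since the path is fixed, we may imagine an independent run of every base rule in every frame drawn in advance. Use Theorem II.3 and Hoeffding's inequality, each with failure probability $1/N$. They show that $S_N$ is at least the expected total score of any one specified base rule, less $cN^{3/4}\ln^3N$.

Specify the tracker parameter to lie in $[\Delta,2\Delta]$. Once $n\ge1/\Delta$, Theorem III.1 shows that $\mathbb E\bar\tau_t$ averages at most $c\Delta$ over each frame. Now use Theorem IV.2. Parts (a) and (b), with $\gamma$ within a factor of two of $\Delta^{1/3}$ and $\Delta^{1/2}$, give average expected losses $c\Delta^{1/3}$ and $c\Delta^{1/2}$. Parts (c) and (d), with Jensen's inequality, give $c\Delta^{1/2}$ and $c\Delta^{2/3}$. These cover all the cases. □

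## VI. CONVERSE BOUNDS

We divide time into epochs of length $T$. In each epoch an independent fair sign $\theta$ selects one of two paths $(W^\theta_t)_{t\le T}$.

A *strategy* chooses each input of an epoch as a deterministic function of that epoch's earlier outputs. Let $P_+$ and $P_-$ be the resulting laws of the outputs, and let $\rho$ be their total variation distance.

Let $\mathcal R$ be a finite family of sequences $(q_1,\dots,q_T)$ of positive output pmfs, and put
$$
\Xi\triangleq\sum_{y^T}\ \max_{q\in\mathcal R}\ \prod_tq_t(y_t).
$$
A *selection* chooses each $q_t$ from $\theta$ and the epoch's past, in such a way that the whole sequence belongs to $\mathcal R$. Define
$$
g_t(x)\triangleq C(W^\theta_t)-D(W^\theta_{t,x}\|q_t).
$$
Finally, fix numbers $h_t(x)$ with $0\le h_t(x)\le H^2(W^+_{t,x},W^-_{t,x})$.

**Theorem VI.1** *Two-Path Bound*

*Suppose that every concatenation of the two paths is $\Delta$-drifting in $\mathcal W$. Suppose also that every strategy has a selection for which*
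$$
G\triangleq\sum_{t=1}^T\Big(\mathbb E\big[g_t(X_t)+\tfrac14h_t(X_t)\big]-\tfrac\rho4\max_xh_t(x)\Big)-\ln\Xi\ \ge\ G_0.
$$
*Then $\Lambda(\mathcal W,\Delta)\ge G_0/T$.*

*Proof.* Let $R$ be the law on $\mathcal Y^N$ under which epochs are independent, each with pmf $\Xi^{-1}\max_{q\in\mathcal R}\prod_tq_t(y_t)$. Leftover symbols are uniform. If $Y^N\sim R$ independently of $(M,\omega)$, an output of $j$ bits is correct with probability $2^{-j}$, so $\mathbb Ee^B\le2$. Under the actual law, averaged over the signs, the Donsker–Varadhan inequality therefore gives
$$
\mathbb EB\le\ln2+\mathbb E\ln\frac{P(Y^N|M,\omega)}{R(Y^N)}.
$$

Condition on $M$, $\omega$ and the outputs before an epoch. Alice then follows a strategy, and the epoch's sign is still fair. Let $\pi_\pm$ be its posterior just before time $t$, and let $\bar W_t=\pi_+W^+_t+\pi_-W^-_t$. With the selection for this strategy, the epoch contributes at most
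$$
\ln\Xi+\sum_t\mathbb E\big[D(W^\theta_{t,X_t}\|q_t)-D(W^\theta_{t,X_t}\|\bar W_{t,X_t})\big].
$$
Given the past, the mean of the second divergence is at least
$$
\sum_\theta\pi_\theta H^2(W^\theta_{t,X_t},\bar W_{t,X_t})\ge\pi_+\pi_-h_t(X_t)\ge\tfrac14(1-|\pi_+-\pi_-|)\,h_t(X_t).
$$
Also $\mathbb E|\pi_+-\pi_-|\le\rho$. So each epoch contributes at most its expected total capacity less $G_0$. The leftover symbols contribute $O(T)$. Some sequence of signs has at least the average loss. □

**Theorem VI.2** *Matching Lower Bounds*

*For every $r>0$ and all sufficiently small $\Delta$, $\Lambda(\mathcal B_r,\Delta)\ge c\Delta^{\kappa}$.*

*Proof.* We may assume $C(W^\circ)>0$. Otherwise all rows equal $v^\circ$. Add a small multiple of $(1,-1,0,\dots,0)$ to one row, subtract it from the others, and halve $r$. The new channel has positive capacity, all its inputs are active, and its exponent is unchanged.

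*Shape of the paths.* In each case below, $W^\pm_t=W^\pm(\alpha_t)$ for two curves that are Lipschitz near $0$ and agree at $0$. We take
$$\alpha_t=\delta\min\{t,T-t\},$$
where $\delta$ is $\Delta$ divided by a common Lipschitz constant. We will always have $T\to\infty$ and $\delta T\to0$ as $\Delta\to0$. Concatenations are then $\Delta$-drifting in $\mathcal B_r$ for small $\Delta$. Note that
$$
\Sigma_1\triangleq\sum_t\alpha_t\in\Big[\frac{\delta T^2}8,\frac{\delta T^2}4\Big],\qquad\Sigma_2\triangleq\sum_t\alpha_t^2\in\Big[\frac{\delta^2T^3}{64},\ \delta^2T^3\Big].
$$

*Moving a row.* Let $p$ be a pmf on $A$ that equals, or is close enough to, an optimal input. Put $v=pW^\circ>0$. For $x\in A$, the function
$$\phi_x(\lambda)=D\big(v+\lambda(W^\circ_x-v)\,\|\,v\big)$$
is strictly convex and increasing on $[0,1]$, with $\phi_x(0)=0$. Let $\lambda_x(s)$ be its inverse, and define
$$
W_x[s]\triangleq v+\lambda_x(s)(W^\circ_x-v),\qquad\text{so that}\quad D(W_x[s]\|v)=s.
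$$

Convexity gives $\lambda_x(s)\ge s/\phi_x(1)$, and every $\phi_x(1)$ is close to $C(W^\circ)$. We can therefore fix $C'<\min_x\phi_x(1)$ with two properties. First, $D(W^\circ_x\|v)<C'$ for all $x\notin A$. Second, the channel $W'$ with rows $W_x[C']$ on $A$ and $W^\circ_x$ elsewhere lies in $\mathcal B_{r/2}$.

Suppose that $\tilde p$ is any pmf on $A$ with $\tilde pW^\circ=v$. The pmf proportional to $\tilde p_x/\lambda_x(C')$ has output $v$ under $W'$. By Theorem II.1 it is optimal for $W'$, and $C(W')=C'$. The same holds at all levels near $C'$.

Near $C'$, the row $W_x[s]$ is positive and smooth in $s$, with nonzero derivative. So the divergence and $H^2$ between $W_x[C'-\alpha]$ and $W_x[C'+\alpha]$ are both $\Theta(\alpha^2)$. When rows are moved in this way, the chain rule and Pinsker's inequality give
$$
\rho^2\le c\,\mathbb E_-\sum_t\alpha_t^2\,\mathbb 1\{\text{row }X_t\text{ is moved}\}\le c\Sigma_2. \tag{11}
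$$

*Case 1: $\kappa=2/3$.* Take $p$ optimal. Obtain $W^\pm(\alpha)$ from $W'$ by moving every active row to $W_x[C'\pm\alpha]$. Use $q_t=v$, so that $\Xi=1$.

Then $g_t=0$ on $A$, and $g_t$ exceeds a positive constant off $A$. We may take $h_t=c_2\alpha_t^2\mathbb 1_A$ for some $c_2>0$. Thus $G\ge\frac14c_2(1-\rho)\Sigma_2$.

Let $T=\lfloor\epsilon\delta^{-2/3}\rfloor$, with the constant $\epsilon$ small enough that (11) gives $\rho\le1/2$. Then $G/T\ge c\delta^2T^2\ge c\Delta^{2/3}$.

*Case 2: $\kappa=1/3$.* Take $p$ positive on all of $A$. The coefficients of a linear dependence among pmfs sum to zero. Adding a small multiple of them to $p$ therefore gives a second pmf on $A$ with output $v$. Hence $W'$ has two distinct optimal inputs $p'$ and $p''$.

Choose $x_0$ with $a=p'_{x_0}-p''_{x_0}>0$, and move only row $x_0$, to $W_{x_0}[C'\pm\alpha]$. By (3),
$$
C(W^+(\alpha))\ge C'+\alpha p'_{x_0}-c\alpha^2,\qquad C(W^-(\alpha))\ge C'-\alpha p''_{x_0}-c\alpha^2.
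$$
Use $q_t=v$ and $h_t=0$. Since $D(W^\theta_{t,x}\|v)\le C'+\theta\alpha_t\mathbb 1\{x=x_0\}$,
$$G\ge\tfrac12(a-\rho)\Sigma_1-c\Sigma_2.$$
Let $T=\lfloor\epsilon\delta^{-2/3}\rfloor$, with $\epsilon$ small enough that $\rho\le a/2$. Then $G/T\ge c\delta T\ge c\Delta^{1/3}$.

*Case 3: $\kappa=1/2$, and the optimal $p$ has $p_{x_0}=0$ for some $x_0\in A$.* Build $W'$ from this $p$, and again move only row $x_0$. An optimal input $p'$ of $W'$ avoids $x_0$, so $C(W^-(\alpha))=C'$.

Under $W^+(\alpha)$, mix weight $a$ on $x_0$ into $p'$. By (3), this gives information at least $C'+a\alpha-a^2/v_{\min}$. Optimizing $a$ gives $C(W^+(\alpha))\ge C'+c_3\alpha^2$, where $c_3=v_{\min}/4$.

Let $T=\lfloor\delta^{-3/4}\rfloor$ and $h_t=0$. Let $\mathcal R$ contain the sequences that equal $v$ before some switching time and equal the optimal output of $W^+_t$ from then on. Never switching is allowed. Thus $\Xi\le T+1$.

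Put $Z=\sum_t\alpha_t\mathbb 1\{X_t=x_0\}$. When $\theta=-$ we never switch, so $\sum_tg_t(X_t)\ge Z$. When $\theta=+$, the selection depends on the strategy. Fix a small constant $\epsilon>0$.

If $\mathbb E_-Z\ge\epsilon\Sigma_2$, switch at once. Then $g_t\ge0$ under $\theta=+$, and
$$G\ge\tfrac12\epsilon\Sigma_2-\ln(T+1).$$

If $\mathbb E_-Z<\epsilon\Sigma_2$, switch just after the running sum defining $Z$ reaches $z=c_3\Sigma_2/8$. Before the switch $g_t(x)\ge c_3\alpha_t^2-\alpha_t\mathbb 1\{x=x_0\}$, and after it $g_t\ge0$. So under $\theta=+$,
$$
\sum_tg_t(X_t)\ge c_3\Sigma_2\mathbb 1\{Z<z\}-z-1.
$$
Markov's inequality gives $P_-\{Z\ge z\}\le8\epsilon/c_3$. By (11), $\rho^2\le c\,\delta T\,\mathbb E_-Z\le c\epsilon\delta^3T^4\le c\epsilon$. For small $\epsilon$ we get $P_+\{Z<z\}\ge1/2$, and so
$$G\ge\tfrac3{16}c_3\Sigma_2-1-\ln(T+1).$$

Since $\Sigma_2=\Theta(\delta^{-1/4})$, both alternatives give $G/T\ge c\Delta^{1/2}$.

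*Case 4: $\kappa=1/2$, and the optimal $p$ is positive on $A$.* The active rows are independent, and $W^\circ(y_0|x_0)=0$ for some $x_0\in A$ and some $y_0$. Let $W^-(\alpha)=W^\circ$. Let $W^+(\alpha)$ replace row $x_0$ of $W^\circ$ by $(1-\alpha)W^\circ_{x_0}+\alpha\mathbb 1_{y_0}$.

We may take $h_t(x)=\alpha_t\mathbb 1\{x=x_0\}$. Let $T=\lfloor(p_{x_0}/\delta)^{1/2}\rfloor$. Coupling the two channels at each use gives $\rho\le\Sigma_1\le p_{x_0}/4$.

Put $\psi=\delta T\ln\frac1{\delta T}$, so that $T\psi^2\to0$. Fix $\theta$ and $t$. For $x\in A$, let $e_x=D(W^\theta_{t,x}\|v^\circ)=C(W^\circ)+O(\psi)$, and let $\bar e=\sum_xp_xe_x$. Define
$$
\nu_x=e_x-\bar e+\tfrac14\alpha_t\big(p_{x_0}-\mathbb 1\{x=x_0\}\big).
$$
Then $\sum_xp_x\nu_x=0$ and $\|\nu\|=O(\psi)$. By independence of the rows, there is a function $f$ with $\|f\|=O(\psi)$ and
$$\textstyle\sum_yW^\circ(y|x)f(y)=\nu_x\quad\text{for all }x\in A.$$
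Its mean under $v^\circ$ is zero, so $q_t=v^\circ(1+f)$ is a positive pmf for small $\Delta$.

For $x\in A$ we have $D(W^\theta_{t,x}\|q_t)=e_x-\nu_x+O(\psi^2)$. Also (3) gives $C(W^\theta_t)\ge\bar e-O(\psi^2)$. Hence
$$
g_t(x)+\tfrac14h_t(x)\ge\tfrac14\alpha_tp_{x_0}-O(\psi^2).
$$
This holds off $A$ as well, because there $g_t$ exceeds a positive constant.

The family $\mathcal R$ has two members, one for each sign. So $\Xi$ is one plus the total variation distance between their product laws, and Pinsker's inequality gives $\Xi\le1+O(\psi\sqrt T)$. Therefore
$$G\ge\tfrac14(p_{x_0}-\rho)\Sigma_1-o(1)\ge c,$$
and $G/T\ge c\Delta^{1/2}$.

In every case, Theorem VI.1 completes the proof. □

## VII. RESULTS

**Theorem VII.1** *The Price of Drift*

*Fix alphabets of sizes $m,k\ge2$, and assume noiseless output feedback, shared randomness and paths fixed in advance.*

*(a) If every output of $W^\circ$ is reachable, there is $r_0>0$ such that, for each fixed $r\in(0,r_0]$,*
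$$\Lambda(\mathcal B_r,\Delta)=\Theta\big(\Delta^{\kappa(W^\circ)}\big)\quad\text{as }\Delta\to0.$$

*(b) If $\mathcal W$ is the set of all channels, then as $\Delta\to0$,*
$$
\Lambda(\mathcal W,\Delta)=\begin{cases}\Theta(\Delta^{1/2}),&m=2,\\ \Theta(\Delta^{1/3}),&m\ge3.\end{cases}
$$

*(c) One sequence of codes, depending only on the alphabets and $N$, attains all these upper bounds with error probability at most $2/N$.*

*Proof.* Since $B\ge0$ and $C(W_t)\le\ln m$, the PAC bound of Theorem V.2 also holds in expectation, up to an additive constant. This gives the upper bounds and (c). Theorem VI.2 gives the lower bound in (a).

For (b), apply Theorem VI.2 to one channel. If $m\ge3$, the channel with all rows uniform has $\kappa=1/3$. If $m=2$, a channel whose two rows have disjoint supports covering $\mathcal Y$ has $\kappa=1/2$. □

The loss is nondecreasing in $\Delta$. So the fastest drift near $W^\circ$ that can be followed within a small rate loss $\epsilon$ is $\Theta(\epsilon^{1/\kappa})$. The table gives examples. In the noisy typewriter, each letter goes to itself or to its cyclic successor with probability $1/2$ each. Its rows are dependent exactly when the number of letters is even.

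| Channel $W^\circ$ | Order of the loss | Order of the tolerable drift |
|---|---|---|
| Binary symmetric, crossover in $(0,1)$ | $\Delta^{2/3}$ | $\epsilon^{3/2}$ |
| Z-channel or binary erasure channel, parameter in $(0,1)$ | $\Delta^{1/2}$ | $\epsilon^2$ |
| Noisy typewriter, odd size at least 3 | $\Delta^{1/2}$ | $\epsilon^2$ |
| Noisy typewriter, even size at least 4 | $\Delta^{1/3}$ | $\epsilon^3$ |

In each example the drift may move any entry of the channel, including a zero entry. Tope and Morris [1] pointed to the Z-channel as a reason why forbidden transitions should matter for learning. Under drift, they change the exponent.

## VIII. CONCLUSIONS AND FUTURE WORK

With feedback and shared randomness, every DMC without unreachable outputs has one of three tracking exponents. A single code attains the right exponent at every such channel, and every channel use serves both as a probe and as data. The code takes polynomially many tracker steps, each involving one concave maximization in $m$ variables. We have not analyzed finite-precision arithmetic.

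We have not determined the leading constants or their dependence on the alphabet sizes. Our limits take $N\to\infty$ before $\Delta\to0$, and we have not optimized the finite-length term in Theorem V.2. It also remains open how the exponents change when feedback is limited or when the path reacts to the transmission.

## REFERENCES

[1] M. A. Tope and J. M. Morris, "On the limits of learning a discrete memoryless communication channel," *IEEE MILCOM*, pp. 222–228, 2022.

[2] M. A. Tope and J. M. Morris, "Near-optimal sampling to optimize communication over discrete memoryless channels," *CISS*, 2023.

[3] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger, "Maximal-capacity discrete memoryless channel identification," arXiv:2401.10204, 2024.

[4] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202, 2024.

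[5] R. C. Yavas, "Variable-length feedback coding with universal decoding and bandit channel selection," arXiv:2610.36818, 2026.

[6] O. Shayevitz and M. Feder, "Achieving the empirical capacity using feedback: Memoryless additive models," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] K. Eswaran, A. D. Sarwate, A. Sahai, and M. Gastpar, "Zero-rate feedback can achieve the empirical capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] Y. Lomnitz and M. Feder, "Universal communication over arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1102.0710.

[9] B. Razeghi, "Soft GRAND under channel switching and drift," arXiv:2608.22685, 2026.

[10] A. J. Goldsmith and P. P. Varaiya, "Capacity, mutual information, and coding for finite-state Markov channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[11] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

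[12] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[13] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[14] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[15] W. C. Cheung, D. Simchi-Levi, and R. Zhu, "Learning to optimize under non-stationarity," *AISTATS*, 2019.

[16] Y. Lomnitz and M. Feder, "Communication over individual channels – a general framework," arXiv:1203.1406, 2012.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] R. M. Fano, "A heuristic discussion of probabilistic decoding," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[19] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

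[20] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[21] E. E. Majani, *A Model for the Study of Very Noisy Channels, and Applications*, Ph.D. thesis, California Institute of Technology, 1988.

[22] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[23] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.
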